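# Approximating a pseudo-inverse of a line graph in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-inverse of a graph is the root of a nearest line graph, and computing one is NP-hard. We give the first constant-factor approximation algorithm for this problem. It accepts any graph and runs in expected linear time, matching the time needed to invert an unperturbed line graph. It also works when edges may only be deleted, as in haplotype phasing. A deterministic variant is within a constant factor of optimal for all monotone symmetric norms of the per-vertex errors at once. A separate algorithm achieves a constant factor in the spectral norm. We also prove that, unless P = NP, the number of edits has no approximation scheme, and that with additions alone no ratio $m^{2-\varepsilon}$ is achievable on $m$-vertex graphs.

## 1 Introduction

Some networks are observed only through the adjacencies between their edges. This happens when ancestral haplotypes are inferred from genotypes (Halldórsson et al. 2013, Labbé et al. 2021), and when an electrical network is inferred from correlated measurements (Ehounou et al. 2020). Without noise the observation is a line graph $H=L(G)$, and a root $G$ can be found in linear time (Roussopoulos 1973, Lehot 1974). A single wrong adjacency, however, can produce a graph with no root.

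Kandanaarachchi, Kilby and Ong (2025) therefore define a *pseudo-inverse* of an arbitrary graph $\widetilde H$. This is a graph $\hat G$ whose line graph differs from $\widetilde H$ in as few edges as possible. They bound its spectral radius when one edge has been added to a line graph, and they compute it with an integer program. The problem is NP-hard (Barth et al. 2025), so its use on large graphs depends on a further question. Can a provably near-optimal root be found efficiently, however large the perturbation?

We show that it can. We split each vertex of $\widetilde H$ into the two ends of the edge that it represents. We then cluster the ends, and repair the clusters so that they form the vertices of a simple graph:

$$\widetilde H\ \xrightarrow{\ \text{split}\ }\ X\ \xrightarrow{\ \text{cluster}\ }\ \mathcal P\ \xrightarrow{\ \text{repair}\ }\ \hat G\ \xrightarrow{\ L\ }\ \hat H .$$

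The split uses the classical odd-triangle test. One wrong adjacency can corrupt arbitrarily many of these tests. Our main observation is that, if the tests are anchored at random neighbours, each wrong adjacency causes only a constant number of mistakes in expectation. Our contributions are as follows.

1. We approximate a pseudo-inverse within a constant factor in expected linear time, with or without edge additions (Theorem 3).
2. We find one root that is near-optimal for every monotone symmetric norm of the per-vertex errors, including their sum and their maximum (Theorem 4).
3. We approximate the nearest line graph in the spectral norm within a constant factor (Theorem 5). An exact pseudo-inverse can miss this optimum by a polynomial factor (Proposition 1).
4. We show that the constants in Theorem 3 cannot be brought arbitrarily close to 1, and that the problem with additions alone is almost as hard to approximate as possible (Theorem 6).

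The main text sketches the arguments, and the appendices contain complete proofs. We have not optimised the constants.

## 2 Background and Preliminaries

Graphs are finite and simple unless stated otherwise. The input $\widetilde H$ has vertex set $V$, with $|V|=m$, and $\widetilde N(v)$ is the set of neighbours of $v$ in $\widetilde H$. A *line graph on $V$* is a graph $H=L(G)$ where the edges of $G$ are labelled by $V$. We write $A(H)$ for its adjacency matrix and $x'$ for the transpose of $x$.

**Definition 1 (Edit distance and edit vector).** For graphs $F_1,F_2$ on the same vertices, $d(F_1,F_2)$ is the number of pairs that are adjacent in exactly one of them. The vector $\mathbf e(F_1,F_2)$ records the number of such pairs at each vertex.

**Definition 2 (Pseudo-inverse).** Let $\mathrm{opt}(\widetilde H)$ be the minimum of $d(\widetilde H,H)$ over line graphs $H$ on $V$. Following Kandanaarachchi et al. (2025), a root of a minimiser is a *pseudo-inverse* of $\widetilde H$. We write $\mathrm{opt}^-(\widetilde H)$ for the minimum over $H\subseteq\widetilde H$, and $\mathrm{opt}^+(\widetilde H)$ for the minimum over $H\supseteq\widetilde H$.

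Let $H=L(G)$. The *star* of a vertex of $G$ is the set of edges at that vertex, viewed as a clique of $H$. The following standard facts hold because $G$ is simple.

- **(S1)** Each $v\in V$ lies in exactly two stars $S_1(v),S_2(v)$, and their other elements are its neighbours. Two different stars share at most one element.
- **(S2)** A vertex outside a star has at most two neighbours in it. Two elements of a star have at most one common neighbour outside it.
- **(S3)** The edges of $H$ between $S_1(v)\setminus\{v\}$ and $S_2(v)\setminus\{v\}$ form a matching.
- **(S4)** Every clique of size at least four lies in a star, and $H$ has no induced claw $K_{1,3}$.

**Theorem 1 (Krausz 1943).** *Suppose that a family of subsets of $V$ covers each element at most twice, and that any two members share at most one element. Then the union of the cliques on these sets is a line graph.*

To obtain a root, add singleton sets until each element is covered exactly twice, and take the sets as vertices.

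A triangle is *odd* if some vertex is adjacent to exactly one or three of its vertices, and *even* otherwise. This notion is due to van Rooij and Wilf (1965), and it underlies the classical exact inversion algorithms.

For a partition $\mathcal P$, let $K_{\mathcal P}$ be the disjoint union of the cliques on its blocks. *Correlation clustering* asks for the graph $K_{\mathcal P}$ nearest to a given graph (Bansal et al. 2004). For a nonnegative vector $x$, let $T_j(x)$ be the sum of its $j$ largest entries, or of all its entries if there are fewer than $j$.

**Theorem 2.** *Let $X$ be a graph, and let $\mathcal S$ range over the partitions of its vertices.*

*(a) (Ailon et al. 2008) A randomised linear-time algorithm finds $\mathcal P$ with $\mathbb E\,d(X,K_{\mathcal P})\le3\,d(X,K_{\mathcal S})$ for all $\mathcal S$.*

*(b) (Cao, Li and Ye 2024) A deterministic polynomial-time algorithm finds $\mathcal P$ with $T_j(\mathbf e(X,K_{\mathcal P}))\le64\,T_j(\mathbf e(X,K_{\mathcal S}))$ for all $j$ and $\mathcal S$.*

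Simultaneous guarantees like (b) were introduced for correlation clustering by Davies et al. (2024).

Earlier guarantees for line graphs concern exact solutions. Computing $\mathrm{opt}^-$ is NP-hard (Yannakakis 1981). Editing is fixed-parameter tractable in the number of edits (Cai 1996) and in the treewidth (Barth et al. 2025). Deletion has a polynomial kernel (Eiben and Lochet 2020) and is solvable in linear time on block graphs (Adak 2026). We know of no earlier constant-factor approximation for either problem on general graphs.

Such an approximation does not follow from having finitely many forbidden induced subgraphs. One of the nine graphs of Beineke (1970) is the six-vertex wheel. If only this wheel is forbidden, the deletion problem has no $\mathrm{poly}(\mathrm{opt})$-approximation unless P = NP, because the wheel is 3-connected and has at least two non-edges (Bliznets et al. 2018).

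## 3 Approximating a pseudo-inverse

**Theorem 3.** *There is a randomised algorithm that, given any graph $\widetilde H$, runs in expected time $O(m+|E(\widetilde H)|)$ and returns a simple graph $\hat G$ with*
$$\mathbb E\,d(\widetilde H,L(\hat G))\le782\,\mathrm{opt}(\widetilde H).$$
*In its deletion mode it always returns $L(\hat G)\subseteq\widetilde H$, and $\mathbb E\,d(\widetilde H,L(\hat G))\le1350\,\mathrm{opt}^-(\widetilde H)$.*

As usual, operations on words of $O(\log m)$ bits take unit time.

### 3.1 Split, cluster and repair

**Definition 3 (Ends).** Each $v\in V$ has two *ends* $v^1,v^2$. A partition $\mathcal P$ of the $2m$ ends defines a multigraph $G_{\mathcal P}$. Its vertices are the blocks, and its edge $v$ joins the blocks of $v^1$ and $v^2$. We call $\mathcal P$ *simple* if $G_{\mathcal P}$ has no loops or parallel edges. To *detach* an end is to move it to a new singleton block. An end that has not been detached is *attached*.

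For $p\in\widetilde N(v)$, let
$$C(v,p)=\{p\}\cup\{w: vpw\text{ is an odd triangle of }\widetilde H\}.$$
This is our estimate of the neighbours of $v$ that lie in the same star as $p$.

**Algorithm 1.**

0. Invert and set aside every component of $\widetilde H$ that is already a line graph.
1. **Split.** For each $v$, choose $p\in\widetilde N(v)$ uniformly at random. Put $C^1(v)=C(v,p)$ and $C^2(v)=\widetilde N(v)\setminus C^1(v)$. Form a graph $X$ on the ends by replacing each edge $uv$ of $\widetilde H$ with the edge $u^iv^j$, where $v\in C^i(u)$ and $u\in C^j(v)$.
2. **Cluster.** Apply Theorem 2(a) to $X$ to obtain $\mathcal P$.
3. **Repair.** Apply the following rules in order. Blocks and their sizes always refer to $\mathcal P$.
   - **(R1)** In deletion mode only: while a block contains attached ends of two distinct vertices that are non-adjacent in $\widetilde H$, detach these two ends.
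   - **(R2)** Whenever both ends of a vertex are attached and lie in one block, detach one of them.
   - **(R3)** For each two blocks, consider the elements of $V$ that have an attached end in each. If there are $q\ge2$ of them, choose $q-1$ and detach their ends in the smaller block, breaking ties arbitrarily.
4. Let $\mathcal P'$ be the resulting partition. Return $G_{\mathcal P'}$ together with the roots from Step 0.

### 3.2 Sensitivity to arbitrary perturbations

Fix any line graph $H=L(G)$ on $V$. Put $e=\mathbf e(\widetilde H,H)$ and $I(v)=\widetilde N(v)\cap N_H(v)$. For $C\subseteq\widetilde N(v)$, let
$$t_v(C)=\min_{i\in\{1,2\}}\big|(C\,\triangle\, S_i(v))\cap I(v)\big| .$$
This counts the true neighbours of $v$ that $C$ puts on the wrong side. Let $\bar t(v)$ be the average of $t_v(C(v,p))$ over $p\in\widetilde N(v)$.

**Lemma 1 (Splitting).** *Suppose that no component of $\widetilde H$ is a line graph. Then $\bar t\le Me$ entrywise, for a nonnegative matrix $M$ whose row and column sums are at most $35/2$.*

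**Lemma 2 (Repair).** *For any $\mathcal P$, the partition $\mathcal P'$ is simple, and in deletion mode $L(G_{\mathcal P'})\subseteq\widetilde H$. Let $\mathcal S$ be a simple partition, and in deletion mode assume $L(G_{\mathcal S})\subseteq\widetilde H$. Put $\kappa=2$ in deletion mode and $\kappa=1$ otherwise. Then, for all $j$,*
$$d(K_{\mathcal P},K_{\mathcal P'})\le2\kappa\, d(K_{\mathcal P},K_{\mathcal S}),\qquad T_j(\mathbf e(K_{\mathcal P},K_{\mathcal P'}))\le4\kappa\,T_j(\mathbf e(K_{\mathcal P},K_{\mathcal S})).$$

*Proof sketch for Theorem 3.* A triangle of $H$ comes either from a triangle of $G$ or from a star. Triangles of the first kind are even. One edit can make them odd, but they are rare by (S3). Triangles of the second kind are numerous, but in a star of size $s$ each has at least $s-3$ witnesses to its oddness. This balance gives Lemma 1.

It follows that if $d(\widetilde H,H)=k$, then $X$ is at expected distance at most $71k$ from the true clustering of the ends. Each repair can be charged to a misplaced end in a block at least as large as the repaired one, which gives Lemma 2. Random fingerprints perform each parity test in constant time. ∎

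### 3.3 One root for all symmetric norms

A solution with few edits may concentrate them on a few vertices. This can be avoided whenever any line graph avoids it.

**Theorem 4.** *There is a deterministic polynomial-time algorithm that, given $\widetilde H$, returns a simple graph $\hat G$ such that*
$$\Phi\big(\mathbf e(\widetilde H,L(\hat G))\big)\le C_0\,\Phi\big(\mathbf e(\widetilde H,H)\big),\qquad C_0=1.1\cdot10^6,$$
*for every line graph $H$ on $V$ and every monotone symmetric norm $\Phi$. In deletion mode $L(\hat G)\subseteq\widetilde H$, and the inequality holds for every line graph $H\subseteq\widetilde H$.*

*Proof sketch.* At each $v$ we choose the most central of the sets $C(v,p)$. Many neighbours of one vertex could now all misplace it, so we route each edge by comparing the estimated stars at both its endpoints. Every error vector in the analysis is then bounded by the previous one times a matrix with bounded row and column sums. Such matrices increase each $T_j$ by at most a constant factor. ∎

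## 4 A pseudo-inverse in the spectral norm

Kandanaarachchi et al. (2025) minimise the number of edits, but assess the result spectrally. It is therefore natural to minimise the spectral error itself. Write $\|\cdot\|$ for the spectral norm, and let
$$\mathrm{opt}_{\rm sp}(\widetilde H)=\min_H\|A(\widetilde H)-A(H)\|,$$
where $H$ ranges over the line graphs on $V$. The two objectives are incompatible.

**Proposition 1.** *For every integer $s\ge2$ there is a graph $\widetilde H$ on $2s^7+s^3$ vertices such that every line graph $H$ on these vertices satisfies*
$$d(\widetilde H,H)\ge s\cdot\mathrm{opt}(\widetilde H)>0\qquad\text{or}\qquad\|A(\widetilde H)-A(H)\|\ge\tfrac s4\,\mathrm{opt}_{\rm sp}(\widetilde H)>0 .$$

Thus an exact pseudo-inverse can miss the spectral optimum by a factor $\Omega(m^{1/7})$, and a different algorithm is needed.

**Theorem 5.** *There is a deterministic polynomial-time algorithm that, given $\widetilde H$, returns a simple graph $\hat G$ with $\|A(\widetilde H)-A(L(\hat G))\|\le834\,\mathrm{opt}_{\rm sp}(\widetilde H)$.*

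*Proof sketch.* Suppose that the error is at most $\lambda$. Stars of size $O(\lambda)$ can be discarded. Each larger star $S$ is close to the common neighbourhood of two of its elements. Majority voting, as used for planted cliques (Alon et al. 1998), then determines $S$ up to $O(\lambda^2/|S|)$ elements. An error of this size costs $O(\lambda)$ in the spectral norm. Two maximum flows enforce the conditions of Theorem 1 while removing only $O(\lambda^2/|S|)$ more elements from each set. ∎

## 5 Limits of approximation

**Theorem 6.** *Assume P ≠ NP.*

*(a) There is a constant $\rho>1$ such that neither $\mathrm{opt}$ nor $\mathrm{opt}^-$ has a polynomial-time $\rho$-approximation.*

*(b) For every $\varepsilon>0$, $\mathrm{opt}^+$ has no polynomial-time $m^{2-\varepsilon}$-approximation.*

The exponent in (b) is tight, since completing a non-line graph to $K_m$ achieves ratio $m^2$. By contrast, the addition problem for line digraphs is solvable in polynomial time (Japhet et al. 2026, who also note that the exact undirected problem is NP-complete). Our reduction for (a) preserves approximation ratios. Together with Cao and Xu (2026), it shows that $\mathrm{opt}^-$ is at least as hard to approximate as vertex cover.

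*Proof sketch.* For (a), a large private clique at each vertex occupies one of its two ends, and what remains is correlation clustering. For (b), a vertex in three cliques forces two of them to merge. We encode 3-SAT in these choices, so that any inconsistency forces two very large cliques to merge. ∎

## 6 Conclusion

Up to a constant factor in the number of edits, a pseudo-inverse of an arbitrary graph can be found as quickly as the inverse of a line graph. Constant factors are also achievable for deletions alone, for all symmetric norms of the edit vector, and for the spectral norm. For additions alone they are not.

Our results are worst-case bounds, and we have not evaluated the algorithms empirically. The best constants remain open. So does the case of multigraph roots, which is a two-label form of overlapping correlation clustering (Bonchi et al. 2013). There (S3) fails, and Lemma 1 would need a replacement.

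## Appendix A Proof of Theorem 3

We begin with three observations, which are also used in Appendix B.

First, Step 0 makes no edits. Restricting $H$ to the remaining vertices gives a line graph and does not increase any entry of $e$. We may therefore assume that no component of $\widetilde H$ is a line graph.

Second, for a graph $X$ on the ends, let $\pi(X)$ be the graph on $V$ in which distinct $u,v$ are adjacent when some $u^iv^j$ is an edge of $X$. If $\pi(X_1)$ and $\pi(X_2)$ differ on $uv$, then $X_1$ and $X_2$ differ on some pair $u^iv^j$. Hence
$$d(\pi X_1,\pi X_2)\le d(X_1,X_2),\qquad \mathbf e(\pi X_1,\pi X_2)(v)\le\sum_{i=1}^2\mathbf e(X_1,X_2)(v^i).\tag{1}$$
In the algorithm, $\pi(X)=\widetilde H$ and $\pi(K_{\mathcal P'})=L(\hat G)$.

Third, if a nonnegative matrix $M$ has row and column sums at most $c$, then
$$T_j(Mx)\le c\,T_j(x)\qquad\text{for all }x\ge0.\tag{2}$$
Indeed, a sum of at most $j$ rows of $M/c$ has entries in $[0,1]$ that add up to at most $j$.

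### A.1 Proof of Lemma 1

We construct $M$ with one diagonal block for each component of $H$.

**Small components.** Let $Z$ be the edge set of a component of $G$ with at most four vertices. Then $|Z|\le6$, and each $v\in Z$ has at most four neighbours in $H$. The two quantities in the definition of $t_v$ add up to $|I(v)|$, so always $t_v\le|I(v)|/2$. In particular $\bar t(v)\le2$ on $Z$.

Some $u\in Z$ has $e(u)\ge1$, since otherwise $Z$ would be a component of $\widetilde H$ that is a line graph. Thus $\bar t(v)\le2\sum_{u\in Z}e(u)$. This block of $M$ has row and column sums at most 12.

**Other components.** Let $v$ be an edge of a component of $G$ with at least five vertices. Put
$$h=|N_H(v)|,\qquad c=|I(v)|,\qquad \sigma=\sum_{p\in N_H(v)}e(p).$$
We prove that
$$\bar t(v)\le\tfrac72\,e(v)+7\sigma/h.\tag{3}$$
We may assume $c\ge1$. Call an ordered pair $(p,w)$ of distinct elements of $I(v)$ *wrong* if exactly one of the following statements holds:

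- $vpw$ is an odd triangle of $\widetilde H$;
- $v,p,w$ lie in a common star.

Let $W$ be the number of wrong pairs, and let $\tau=\sum_{p\in I(v)}t_v(C(v,p))$. Comparing $C(v,p)$ with the star that contains $v$ and $p$ gives $\tau\le W$. Also $\tau\le c^2/2$.

Write $e(v)=e^++e^-$, where $|\widetilde N(v)|=c+e^+$ and $h=c+e^-$. Each of the $e^+$ choices $p\notin I(v)$ has $t_v(C(v,p))\le c/2$. Therefore
$$\bar t(v)\le\frac{e^+}2+\frac\tau c=\frac{e^+}2+\frac\tau h+\frac{\tau e^-}{ch}\le\frac{e(v)}2+\frac Wh.\tag{4}$$

We count the wrong pairs in three cases.

*Case I: $H$ and $\widetilde H$ differ on $pw$.* There are at most $\sigma$ such ordered pairs.

A pair that is non-adjacent in both graphs is not wrong. So in the remaining cases $vpw$ is a triangle of both graphs.

*Case II: $p$ and $w$ lie in different stars of $v$.* Then $v,p,w$ form a triangle of $G$. Every other edge of $G$ meets zero or two of them, so $vpw$ is even in $H$. It is odd in $\widetilde H$, so $e(v)+e(p)+e(w)\ge1$. By (S3), each neighbour of $v$ occurs in this case at most once as $p$ and at most once as $w$. Summing the inequality shows that there are at most $h\,e(v)+2\sigma$ such pairs.

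*Case III: $v,p,w$ lie in a star $S$ of size $s\ge3$.* We claim that at least $\max(1,s-3)\ge(s-2)/2$ vertices witness that $vpw$ is odd in $H$. If $s\ge4$, the other elements of $S$ are witnesses. If $s=3$, the three edges span four vertices of $G$, and some edge leaves these four vertices because the component is larger. That edge avoids the centre of $S$, so it meets exactly one of $v,p,w$.

The triangle is even in $\widetilde H$, so every witness has an edited pair with $v$, $p$ or $w$. Hence $e(v)+e(p)+e(w)\ge(s-2)/2$. Summing over the ordered pairs in $S\setminus\{v\}$, the number of such wrong pairs in $S$ is at most
$$\frac2{s-2}\Big[(s-1)(s-2)e(v)+2(s-2)\sum_{p\in S\setminus\{v\}}e(p)\Big]=2(s-1)e(v)+4\sum_{p\in S\setminus\{v\}}e(p).$$
The two stars of $v$ together contribute at most $2h\,e(v)+4\sigma$.

Thus $W\le3h\,e(v)+7\sigma$, and (4) gives (3).

The coefficients in (3) have row sums $21/2$. If $v\ne p$ lies in a star $S$ of $p$, then $|N_H(v)|\ge|S|-1$. Hence $\sum_{v\in N_H(p)}1/|N_H(v)|\le2$, and the column sums are at most $7/2+14=35/2$. ∎

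### A.2 Proof of Lemma 2

An edge with a detached end has an endpoint of degree one, so it is neither a loop nor parallel to another edge. Rules (R2) and (R3) leave no loops or parallel pairs among the other edges. Thus $\mathcal P'$ is simple. In deletion mode, (R1) ensures that $L(G_{\mathcal P'})\subseteq\widetilde H$.

Write $\mathcal P(x)$ and $\mathcal S(x)$ for the blocks containing an end $x$. Put $\delta=\mathbf e(K_{\mathcal P},K_{\mathcal S})$, so that $\delta(x)=|\mathcal P(x)\,\triangle\,\mathcal S(x)|$.

For each $P\in\mathcal P$, fix a block of $\mathcal S$ that has the largest intersection with $P$. Call the ends of $P$ outside that block *strays*, and let $\mu(P)$ be their number. Then
$$\delta(x)\ge\mu(P)\ \text{ for all }x\in P,\qquad \delta(x)\ge|P|/2\ \text{ for all strays }x\in P.\tag{5}$$
The second inequality holds because any other block of $\mathcal S$ contains at most half of $P$.

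We assign to each detached end $x$ a stray $\phi(x)$ with $|\mathcal P(\phi(x))|\ge|\mathcal P(x)|$.

- In (R1), the two ends lie in different blocks of $\mathcal S$, since $L(G_{\mathcal S})\subseteq\widetilde H$. So one of them is a stray, and we assign it to both.
- In (R2), one of the two ends is a stray, since $G_{\mathcal S}$ has no loop. We assign it to the detached end.
- In (R3), at most one of the $q$ edges has no stray end, since two such edges would have the same endpoints in $G_{\mathcal S}$. So their $2q$ ends include $q-1$ strays. We assign these injectively to the detached ends, which lie in the smaller block.

Different applications of the rules involve disjoint sets of ends. Hence $\phi$ is at most $\kappa$-to-one. By (5),
$$d(K_{\mathcal P},K_{\mathcal P'})\le\sum_{x\text{ detached}}|\mathcal P(x)|\le\kappa\sum_{P\in\mathcal P}\mu(P)|P|\le\kappa\sum_x\delta(x)=2\kappa\,d(K_{\mathcal P},K_{\mathcal S}).$$

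For the second bound, let $f(x)=|\mathcal P(x)|$ if $x$ is detached, and $f(x)=0$ otherwise. For detached $x$, (5) gives $f(x)\le2\delta(\phi(x))$. So $T_j(f)\le2\kappa T_j(\delta)$ by (2).

A detached end $x$ loses at most $f(x)$ neighbours. An attached end loses one neighbour for each detached end in its block, and this number is the average of $f$ over the block. Averaging over blocks is doubly stochastic, so (2) gives $T_j(\mathbf e(K_{\mathcal P},K_{\mathcal P'}))\le2T_j(f)\le4\kappa T_j(\delta)$. ∎

### A.3 Assembling the proof of Theorem 3

Let $H=L(G)$ be optimal for the chosen mode, and let $k=d(\widetilde H,H)$. If any vertex remains after Step 0, then $k\ge1$.

**Approximation ratio.** After Step 1, number the stars of each $v$ so that $S_1(v)$ attains the minimum in $t(v):=t_v(C^1(v))$. Place $v^i$ at the centre of $S_i(v)$. This defines a simple partition $\mathcal S$ with $L(G_{\mathcal S})=H$.

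The graph $K_{\mathcal S}$ consists of one edge above each edge of $H$, and $X$ consists of one edge above each edge of $\widetilde H$. An edited pair therefore contributes 1 to $d(X,K_{\mathcal S})$. A common edge $uv$ contributes 0 unless $u$ is on the wrong side at $v$ or $v$ is on the wrong side at $u$, in which case it contributes 2. Since $\sum_ve(v)=2k$, Lemma 1 gives
$$\mathbb E\,d(X,K_{\mathcal S})\le k+2\sum_v\bar t(v)\le k+2\cdot\tfrac{35}2\cdot2k=71k.$$

Condition on Step 1 and write $k_1=d(X,K_{\mathcal S})$. Theorem 2(a) gives $\mathbb E\,d(X,K_{\mathcal P})\le3k_1$, and hence $\mathbb E\,d(K_{\mathcal P},K_{\mathcal S})\le4k_1$. By (1) and Lemma 2,
$$\mathbb E\,d(\widetilde H,L(\hat G))\le\mathbb E\,d(X,K_{\mathcal P'})\le(3+8\kappa)k_1.$$
Averaging over Step 1 gives $781k$ for $\kappa=1$ and $1349k$ for $\kappa=2$.

**Running time.** Step 0 takes linear time (Roussopoulos 1973, Lehot 1974). Store the edges of $\widetilde H$ in a hash table, so that adjacency tests take expected constant time.

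For the parity tests we use fingerprints in the manner of Freivalds (1977). Give each vertex $x$ an independent uniform string $r(x)$ of $\lceil4\log_2m\rceil$ bits, and compute $g(v)=\bigoplus_{x\in\widetilde N(v)}r(x)$ for all $v$. For a triangle $vpw$, the string $g(v)\oplus g(p)\oplus g(w)$ is zero if the triangle is even, and uniformly distributed if it is odd. Step 1 needs at most one test for each $w\in\widetilde N(v)$, so it takes expected linear time.

There are at most $m^2$ tests, so the probability that any of them errs is at most $m^{-2}$. Even then the output is feasible by Lemma 2, and it costs at most $m^2$. Fingerprinting thus adds at most $1\le k$ to the expected cost, which gives the constants 782 and 1350.

Step 2 takes linear time. So do (R2) and (R3), after bucket sorting $V$ by pairs of blocks.

For (R1), scan each block while keeping a list of ends to no two of which the rule applies. Compare each new end with the members of the list until the rule applies. If it does, detach both ends and remove the old one from the list. Otherwise append the new end. Apart from at most one comparison per end, each comparison involves the two ends of one vertex or ends of two adjacent vertices. There are at most $m+4|E(\widetilde H)|$ such pairs, and each is compared at most once. ∎

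## Appendix B Proof of Theorem 4

We change Steps 1 and 2 of Algorithm 1. For $C,C'\subseteq\widetilde N(v)$, let
$$\rho_v(C,C')=\min\big(|C\triangle C'|,\ |\widetilde N(v)|-|C\triangle C'|\big).$$
This is the Hamming distance up to complementation, so it satisfies the triangle inequality.

- For each $v$, choose the $p\in\widetilde N(v)$ that minimises $\sum_{q\in\widetilde N(v)}\rho_v(C(v,p),C(v,q))$. Define $C^1(v),C^2(v)$ as before, and put $Y^i(v)=C^i(v)\cup\{v\}$.
- For each edge $uv$ of $\widetilde H$, put into $X$ one edge $u^iv^l$ that maximises $|Y^i(u)\cap Y^l(v)|$.
- Cluster $X$ using Theorem 2(b).

Fix any line graph $H$ on $V$, with $H\subseteq\widetilde H$ in deletion mode. Define $t(v)$, the numbering of the stars, and $\mathcal S$ as in A.3.

**The estimated stars.** Let $C^*=S_1(v)\cap\widetilde N(v)$. Every $C\subseteq\widetilde N(v)$ satisfies
$$t_v(C)\le\rho_v(C,C^*)\le t_v(C)+e(v).$$
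Let $a$ be the average of $\rho_v(C(v,q),C^*)$ over $q$, so that $a\le\bar t(v)+e(v)$. The average distance between two of the sets $C(v,q)$ is at most $2a$. By the choice of $p$, the average distance from $C^1(v)$ to these sets is also at most $2a$. Hence $t(v)\le\rho_v(C^1(v),C^*)\le3a$.

Let $\eta(v)=\sum_{i=1}^2|Y^i(v)\,\triangle\, S_i(v)|$. This sum counts each misplaced true neighbour twice and each edited pair at $v$ once. Thus $\eta=2t+e\le6\bar t+7e$. Lemma 1 and (2) give
$$T_j(\eta)\le112\,T_j(e).$$

**The routing.** Let $uv$ be an edge of both $H$ and $\widetilde H$, lying in the star $S_{uv}=S_i(u)=S_l(v)$. Call it *misrouted* if its edge in $X$ is $u^{i'}v^{l'}$ with $(i',l')\ne(i,l)$. In that case $S_{i'}(u)$ and $S_{l'}(v)$ are different stars, so they share at most one element. Therefore
$$\begin{aligned}|S_{uv}|-|S_i(u)\setminus Y^i(u)|-|S_l(v)\setminus Y^l(v)|&\le|Y^i(u)\cap Y^l(v)|\le|Y^{i'}(u)\cap Y^{l'}(v)|\\&\le1+|Y^{i'}(u)\setminus S_{i'}(u)|+|Y^{l'}(v)\setminus S_{l'}(v)|.\end{aligned}$$
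This implies $\eta(u)+\eta(v)\ge|S_{uv}|-1$. The number $z(v)$ of misrouted edges at $v$ thus satisfies
$$z(v)\le\sum_{u\in N_H(v)}\frac{\eta(u)+\eta(v)}{|S_{uv}|-1}.$$
The matrix on the right is symmetric, with row sums at most 4. So $T_j(z)\le448\,T_j(e)$.

Put $e_1=\mathbf e(X,K_{\mathcal S})$. As in A.3, $e_1(v^1)+e_1(v^2)\le e(v)+2z(v)$. Any $j$ ends belong to at most $j$ vertices, so $T_j(e_1)\le897\,T_j(e)$.

**Clustering and repair.** Theorem 2(b) gives $T_j(\mathbf e(X,K_{\mathcal P}))\le64\,T_j(e_1)$, and hence $T_j(\mathbf e(K_{\mathcal P},K_{\mathcal S}))\le65\,T_j(e_1)$. By Lemma 2 with $\kappa\le2$,
$$T_j(\mathbf e(X,K_{\mathcal P'}))\le(64+8\cdot65)\,T_j(e_1)=584\,T_j(e_1).$$
Now (1) and (2) give
$$T_j(\mathbf e(\widetilde H,L(\hat G)))\le2\cdot584\cdot897\,T_j(e)\le C_0\,T_j(e)\qquad\text{for all }j.$$
By Ky Fan's dominance principle (Bhatia 1997, Chapter IV), an inequality that holds for every $T_j$ holds for every monotone symmetric norm. ∎

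## Appendix C Proofs of Proposition 1 and Theorem 5

### C.1 Proof of Proposition 1

Put $q=s^3$ and $R=s^4$. Start with a central clique $\{v_1,\dots,v_q\}$. For each $i$, add two disjoint cliques $P_i,Q_i$ of $R$ new vertices each, and join both completely to $v_i$.

Deleting the central edges leaves a line graph by Theorem 1, so $\mathrm{opt}\le q^2/2$. Deleting instead the edges from each $v_i$ to $Q_i$ also leaves a line graph. These edges form disjoint copies of $K_{1,R}$, so $\mathrm{opt}_{\rm sp}\le\sqrt R=s^2$.

Choose uniformly an ordered pair $i\ne j$, and then $x\in P_i$ and $y\in Q_i$. The set $\{v_i,v_j,x,y\}$ induces a claw. So both optima are positive, and any line graph $H$ edits a pair in this set. A given central pair lies in the set with probability $1/\binom q2$. Any other pair does so with probability at most $1/(qR)$.

Hence $H$ either makes at least $qR/2\ge s\cdot\mathrm{opt}$ edits or deletes at least half of the central edges. In the second case, the indicator vector of the central clique shows that
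$$\|A(\widetilde H)-A(H)\|\ge(q-1)/2\ge\tfrac s4\cdot s^2.\qquad∎$$

### C.2 Finding the large stars

In C.2 and C.3, let $H=L(G)$ be a line graph on $V$, and put $D=A(\widetilde H)-A(H)$. Let $\lambda\ge1$ be an integer with $\|D\|\le\lambda$. For $U\subseteq V$, let $\mathbf 1_U$ be its indicator vector, and let
$$\Gamma(U)=\{w:|\widetilde N(w)\cap U|\ge|U|/2\}.$$

**Lemma 3 (Voting).** *If $S$ is a star, $|U|\ge40$ and $|U\setminus S|\le|U|/4$, then $|\Gamma(U)\,\triangle\, S|\le25\lambda^2/|U|$.*

*Proof.* In $H$, a vertex of $S$ has at least $0.75|U|-1\ge0.7|U|$ neighbours in $U$. By (S2), a vertex outside $S$ has at most $0.25|U|+2\le0.3|U|$. So $|(D\mathbf 1_U)_w|\ge|U|/5$ for every $w\in\Gamma(U)\triangle S$. The claim follows from $\|D\mathbf 1_U\|^2\le\lambda^2|U|$. ∎

A *seed* is a set $U=\widetilde N(u)\cap\widetilde N(v)$, with $u\ne v$, such that
$$|U|\ge100\lambda\qquad\text{and}\qquad\mathbf 1_U'A(\widetilde H)\mathbf 1_U\ge0.9|U|^2.$$
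A seed *belongs to* a star $S$ if $|U\setminus S|\le|U|/4$. By (S1), it belongs to at most one star.

**Lemma 4 (Seeds).** *Every seed belongs to a star, and every star of size at least $200\lambda$ has a seed.*

*Proof.* Let $U$ be a seed of size $x$. Then $\mathbf 1_U'A(H)\mathbf 1_U\ge0.9x^2-\lambda x\ge0.89x^2$. So there is some $v\in U$ whose two stars contain $\alpha$ and $\beta$ other elements of $U$, where $\alpha+\beta\ge0.89x$.

Suppose that $\alpha,\beta\le0.75x$. Expanding $(0.75x-\alpha)(0.75x-\beta)\ge0$ gives $\alpha\beta\ge0.105x^2$. By (S3), at most $x/2$ edges of $H$ join the two parts. So $U$ contains at least $0.21x^2-x\ge0.2x^2$ ordered pairs that are non-adjacent in $H$, a contradiction. Thus $U$ belongs to a star of $v$.

Now let $S$ be a star of size $s\ge200\lambda$. Choose distinct $u,v\in S$ uniformly, and put $U=\widetilde N(u)\cap\widetilde N(v)$. We have
$$\mathbb E|S\setminus\widetilde N(u)|=1-\mathbf 1_S'D\mathbf 1_S/s\le1+\lambda,$$
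and so $\mathbb E|S\setminus U|\le4\lambda$.

For $w\notin S$, let $h_w\le2$ be its number of neighbours in $S$ in the graph $H$. In $\widetilde H$ it has $n_w=h_w+y_w$ neighbours there, where $y=D\mathbf 1_S$. Since $y_w$ is an integer and $|2h_w-1|\le3$,
$$n_w(n_w-1)\le h_w(h_w-1)+4y_w^2.$$
By (S2), $\sum_{w\notin S}h_w(h_w-1)\le s(s-1)$. Hence
$$\mathbb E|U\setminus S|=\sum_{w\notin S}\frac{n_w(n_w-1)}{s(s-1)}\le1+\frac{4\lambda^2}{s-1}\le2\lambda .$$

Some choice of $u,v$ therefore has $|U\triangle S|\le6\lambda$, and then $|U|\ge194\lambda$. With $J=U\cap S$,
$$\mathbf 1_U'A(\widetilde H)\mathbf 1_U\ge\mathbf 1_J'A(\widetilde H)\mathbf 1_J\ge|J|(|J|-1-\lambda)\ge(|U|-8\lambda)^2\ge0.9|U|^2.$$
So $U$ is a seed, and it belongs to $S$. ∎

For each seed $U$, compute the *candidate* $Z=\Gamma(\Gamma(U))$. Let $U$ belong to $S$, so that $s=|S|\ge75\lambda$. Lemma 3 gives $|\Gamma(U)\triangle S|\le\lambda/4$, and so $|\Gamma(U)|\ge0.99s$. A second application gives
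$$|Z\triangle S|\le26\lambda^2/s\le\lambda/2.$$
In particular, $0.99s\le|Z|\le1.01s$.

Two candidates for the same star share at least $74\lambda$ elements. Two candidates for different stars share at most $1+\lambda\le2\lambda$. Greedily keep a maximal family $Z_1,\dots,Z_q$ of nonempty candidates whose pairwise intersections have size at most $2\lambda$. Their stars $S_1,\dots,S_q$ are then distinct, and they include all stars of size at least $200\lambda$.

The numbers $b_i=\lfloor27\lambda^2/|Z_i|\rfloor$ are known to the algorithm, and they satisfy
$$|Z_i\triangle S_i|\le b_i,\qquad b_i|Z_i|\le27\lambda^2,\qquad b_i|S_i|\le28\lambda^2.\tag{6}$$

### C.3 Trimming the candidates

We trim the sets in two rounds. In each round the $i$th set may lose at most $b_i$ elements.

*Round 1.* Each vertex that lies in $n>2$ sets must be removed from $n-2$ of them. This is a bipartite integral flow problem. It is feasible, because by (S1) the vertex lies in $Z_i\setminus S_i$ for at least $n-2$ indices $i$, and $|Z_i\setminus S_i|\le b_i$.

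*Round 2.* The intersections of different pairs of sets are now disjoint. Whenever the $i$th and $j$th sets share $n\ge2$ vertices, $n-1$ of these must each be removed from one of the two sets. Dividing each such demand between $i$ and $j$ is again a flow problem. It is feasible, because at most one shared vertex lies in $S_i\cap S_j$, and each of the others lies in $Z_i\setminus S_i$ or $Z_j\setminus S_j$.

Take any solutions of these two problems, and call the resulting sets $\hat Z_i$. By Theorem 1, the union $\hat H$ of the cliques on these sets is a line graph, and we can construct a root.

**Lemma 5.** $\|A(\widetilde H)-A(\hat H)\|\le417\lambda$.

*Proof.* Suppose that symmetric matrices $M_i$ are supported on $U_i\times U_i$, where each vertex lies in at most two of the sets $U_i$. Then
$$\Big\|\sum_iM_i\Big\|\le2\max_i\|M_i\|,\tag{7}$$
because $|x'M_ix|\le\|M_i\|\sum_{v\in U_i}x_v^2$ for every vector $x$.

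Let $A_U$ be the adjacency matrix of the clique on $U$, and put $J_i=S_i\cap\hat Z_i$. Then
$$A(H)-A(\hat H)=\Big[\sum_i(A_{S_i}-A_{J_i})+\sum_{\text{other stars }S}A_S\Big]-\Big[\sum_i(A_{\hat Z_i}-A_{J_i})\Big].$$
For $J\subseteq U$, the Frobenius norm gives $\|A_U-A_J\|\le\sqrt{2|U|\,|U\setminus J|}$. We have $|S_i\setminus J_i|\le3b_i$ and $|\hat Z_i\setminus J_i|\le b_i$. By (6),
$$\|A_{S_i}-A_{J_i}\|\le\sqrt{168}\,\lambda\le13\lambda,\qquad\|A_{\hat Z_i}-A_{J_i}\|\le\sqrt{54}\,\lambda\le8\lambda .$$
Every other star has $\|A_S\|\le200\lambda$. By (7), the two brackets have norms at most $400\lambda$ and $16\lambda$. Adding $\|D\|\le\lambda$ proves the lemma. ∎

### C.4 Assembling the proof of Theorem 5

If $\widetilde H$ is a line graph, invert it. Otherwise $1\le\mathrm{opt}_{\rm sp}\le m$.

The construction in C.2 and C.3 uses only $\widetilde H$ and $\lambda$. It takes polynomial time, since there are at most $m^2$ seeds. Run it for $\lambda=1,\dots,m$, and stop at the first value for which both flow problems are feasible and $\|A(\widetilde H)-A(\hat H)\|\le417\lambda$. This last condition is checked by testing two integer matrices for positive semidefiniteness.

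By Lemma 5, we stop at some $\lambda\le\lceil\mathrm{opt}_{\rm sp}\rceil\le2\,\mathrm{opt}_{\rm sp}$. ∎

## Appendix D Proof of Theorem 6

### D.1 Editing and deletion

Let $F$ be a graph on $n$ vertices. Form $\widetilde H$ by adding, for each vertex $v$, a clique of $n^2$ new vertices joined completely to $v$. Replacing $F$ by any $K_{\mathcal P}$ turns $\widetilde H$ into a line graph, by Theorem 1.

Conversely, let $H$ be a line graph at distance $k$ from $\widetilde H$. Suppose first that $k<n^2/2$. Then the new clique at each $v$ contains a vertex $p_v$ that lies in no edited pair. An induced path $uvw$ in $H[V(F)]$ would form a claw with $p_v$. So $H[V(F)]$ is a disjoint union of cliques at distance at most $k$ from $F$. If instead $k\ge n^2/2$, the edgeless graph is within distance $k$ of $F$.

Both directions preserve the property of using only deletions. So a $\rho$-approximation for $\mathrm{opt}$ gives one for correlation clustering, and a $\rho$-approximation for $\mathrm{opt}^-$ gives one for cluster deletion. Both problems are NP-hard to approximate within some constant $\rho>1$ (Charikar et al. 2005, Shamir et al. 2004). ∎

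### D.2 Addition

We reduce from 3-SAT with three distinct variables in each clause.

**Construction.** Call each variable and each clause a *node*. Give each node three *symbols* of its own, and call the three pairs of these symbols its *options*.

The options of a clause correspond to its three literals. Two options of a variable correspond to its truth values, and the third is declared a *forbidden pair*. Each option $\{a,b\}$ of a clause *conflicts* with the variable option $\{c,d\}$ that makes its literal false. For each conflict, fix such a naming of the four symbols, and declare $\{a,c\}$ a forbidden pair. There is at most one conflict between any two nodes.

For each symbol $x$ we build a set $C_x$, starting with four private vertices.

1. For each node, add one new vertex to all three of its sets.
2. For each conflict, add one new vertex to both $C_a$ and $C_c$, and another to both $C_b$ and $C_d$.
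3. For each forbidden pair $\{x,y\}$, create two *large sets*. Each consists of $R\ge2$ private vertices, one new vertex that is also added to $C_x$, and one new vertex that is also added to $C_y$.

Let $\widetilde H$ be the union of the cliques on the sets $C_x$ and on the large sets. Put $N=|\bigcup_xC_x|$. This number is linear in the size of the formula and does not depend on $R$. There are at most $N/2$ large sets, so $m\le NR$.

**If the formula is satisfiable, then $\mathrm{opt}^+\le N^2$.** Fix a satisfying assignment. At each variable choose the option of its value, and at each clause choose the option of a true literal. For each chosen option $\{x,y\}$, replace $C_x$ and $C_y$ by their union. This adds at most $N^2$ edges.

Every vertex now lies in at most two sets. The two sets of a node share only the vertex from item 1. Sets of different nodes could share two vertices only if both options of a conflict were chosen, which does not happen. The large sets are pairwise disjoint, and each meets any other set at most once because no forbidden pair was merged. By Theorem 1 we have a line graph.

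**If $\mathrm{opt}^+<R^2$, then the formula is satisfiable.** Let $H\supseteq\widetilde H$ be a line graph with fewer than $R^2$ added edges. By (S4), each $C_x$ lies in a star $S(x)$, and each large set also lies in a star.

Suppose that $S(x)=S(y)$ for a forbidden pair $\{x,y\}$. This star contains two vertices of each of the pair's large sets, so by (S1) it contains both sets. That requires $R^2$ added edges. Hence the symbols of a forbidden pair have different stars.

Call an option $\{x,y\}$ *active* if $S(x)=S(y)$. The vertex from item 1 lies in only two stars, so every node has an active option. If conflicting options $\{a,b\}$ and $\{c,d\}$ were both active, then $S(a)$ and $S(c)$ would share the two vertices from item 2. They would then be equal, although $\{a,c\}$ is forbidden.

Give each variable the value of an active option. Each clause has an active option, which conflicts with no active option, so its literal is true. The formula is therefore satisfiable.

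**The gap.** We may assume $\varepsilon<1$. Take $R=N^\gamma$, for an integer $\gamma$ with $\varepsilon(\gamma+1)>4$. The construction has polynomial size. On a satisfiable formula, an $m^{2-\varepsilon}$-approximation adds at most
$$N^{(\gamma+1)(2-\varepsilon)+2}<N^{2\gamma}=R^2$$
edges. On an unsatisfiable formula it must add at least $R^2$. It would therefore decide 3-SAT. ∎
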